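# Optimal Learning of Every Concept Class Under Every Noise Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal guarantees in PAC learning have been found one noise model at a time, most recently for Tsybakov noise by Hanneke, Wang and Xu [HWX26]. The classical noise conditions place the Bayes classifier in the concept class, and the resulting bounds usually see the class only through its VC dimension.

We remove both restrictions. The noise of an arbitrary distribution is described by a sequence that we call its *spectrum*. The realizable, agnostic, Massart and Tsybakov models, as well as misspecified versions of the last two, are bounds on this sequence. For **every** nontrivial VC class and **every** bound on the spectrum, we determine the minimax excess risk up to universal constants. It equals an offset Rademacher complexity plus an explicit term.

One parameter-free learner, bagged ERM with a validated voting threshold, attains this risk in all cases. The matching lower bound holds for all learners and uses only distributions whose Bayes classifier is in the class. Thus, once the spectrum is fixed, assuming that the class contains the Bayes classifier gains at most a constant factor.

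## 1 Introduction

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d<\infty$. A learner receives $n$ i.i.d. examples from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. With probability $1-\delta$, it must return a classifier whose error $\mathrm{er}(f)=\mathbb P(f(X)\ne Y)$ is close to that of a comparator $h\in\mathcal H$, usually the best concept. Throughout,
$$v=\frac{d+\log(1/\delta)}{n}.$$

**Realizable and agnostic learning.** When $\mathrm{er}(h)=0$, the optimal error is $\Theta(v)$ [Han16]. When $\mathrm{er}(h)\le\tau$, the optimal excess risk is $\Theta(\sqrt{\tau v}+v)$. This was proved by Mathiasen, Qian and Zhivotovskiy [MQZ26], after [HLZ24] showed that proper learners cannot attain it in general. Hanneke and Shaeiri [HS26] obtained the same bound by bagging. For constant $\tau$ the bound is $\sqrt v$, however benign the noise is.

**Learning with label noise.** Faster rates hold when $h$ is the Bayes classifier and labels are rarely close to fair coins [MT99, Tsy04]. Under Tsybakov noise with exponent $\alpha$, [HWX26] proved that the optimal rate is $v^{1/(2-\alpha)}$. Their learner needs the noise parameters and $\delta$. They asked for adaptive and oracle-efficient learners, and for a unified account of their approach across non-realizable settings.

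No theory covering all these models can be stated in terms of $d$ alone. Already under Massart noise, some classes pay a logarithmic factor and others do not [MN06]. Zhivotovskiy and Hanneke [ZH18] described that case by a local entropy, with a matching lower bound under a regularity assumption on the class. They also observed that no general minimax lower bound in terms of localized processes was known.

### 1.1 Our contributions

For a pair $(\mathcal D,h)$, let $\xi=1$ if $Y=h(X)$ and $\xi=-1$ otherwise. The *margin* of $h$ is $\mu(x)=\mathbb E[\xi\mid X=x]$. It may be negative. We call the pair *well specified* if $\mu\ge0$, that is, if $h$ is a Bayes classifier.

**Definition 1 (Noise Spectrum).** For $k=0,1,2,\dots$, let
$$L_k(\mathcal D,h)=\sup\Big\{\mathbb E[w(X)\mathbb 1\{Y\ne h(X)\}]\;:\;w:\mathcal X\to[0,1],\ \ \mathbb E[w\mu]\le2^{-k}\,\mathbb E w\Big\}.$$
A *noise model* is a nonincreasing sequence $\ell=(\ell_k)_{k\ge0}$ in $[0,1]$. We write $\mathcal P_{\mathcal H}(\ell)$ for the set of pairs with $h\in\mathcal H$ and $L_k\le\ell_k$ for all $k$.

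In words, $L_k$ is the largest error that $h$ accumulates on a region where its average margin is at most $2^{-k}$. In particular, $L_0=\mathrm{er}(h)$. Every pair belongs to the model given by its own spectrum.

| Setting | $\ell_k$ (capped at 1) |
|---|---|
| Realizable | $0$ |
| Agnostic with $\mathrm{er}(h)\le\tau$ | $\tau$ |
| Massart, $\mu>2^{-j}$ with $j\ge1$ | $\mathbb 1\{k<j\}$ |
| Tsybakov | $c\,2^{-k\alpha/(1-\alpha)}$ |
| Tsybakov, with $\mathrm{er}(h)$ exceeding the Bayes error by $A$ | $c\max\{A^\alpha,2^{-k\alpha/(1-\alpha)}\}$ |

The first three rows are exact descriptions. The fourth is exact up to the value of $c$, and the fifth is an inclusion.

**Definition 2 (Complexity of a Class under a Noise Model).** Let
$$\Psi(v)=\min_{k\ge1}\big(2^kv+2^{-k}\ell_k\big),\qquad K(v)=\min\{k\ge1:\ell_k\le4^kv\}.$$
An *$n$-design* is a family of points $(x_i)_{i\in I}$, with repetitions allowed, whose index set is split into levels $I_k$, $0\le k<K(d/n)$, with $|I_k|\le n\ell_k$. Put $t_i=2^{-k}$ for $i\in I_k$. With independent uniform signs $\varepsilon_i$, define
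$$\mathfrak R_n=\frac1n\sup_{h\in\mathcal H}\ \sup_{n\text{-designs}}\ \mathbb E\max_{g\in\mathcal H}\sum_{i\in I}\Big(\varepsilon_i-\frac{t_i}{16}\Big)\mathbb 1\{g(x_i)\ne h(x_i)\}.$$

This is an offset Rademacher complexity in the sense of [LRS15], with one offset for each noise level.

**Informal Theorem.** *For every VC class with at least three concepts and every noise model $\ell$, the minimax excess risk over $\mathcal P_{\mathcal H}(\ell)$ is*
$$\Theta\big(\mathfrak R_n+\Psi(v)\big),$$
*with universal constants. The same holds for the well-specified pairs alone. One learner attains the bound without knowing $\ell$, $d$ or $\delta$, using $n^2$ calls to an ERM oracle.*

The theorem contains the rates of [Han16], [MQZ26] and [HWX26]. It answers the questions of [HWX26] on adaptivity, independence of $\delta$, bounds in expectation and oracle efficiency, by an improper learner. It also covers models outside those results. For example, under Tsybakov noise with approximation error $A$, the excess risk over the best concept is $O(\sqrt{A^\alpha v}+v^{1/(2-\alpha)})$. For finite classes, a rate of this shape is due to Lecué [Lec07].

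The algorithm is that of [HS26], where it is analyzed in terms of $\mathrm{er}(h)$ only. Our contributions are its analysis for an arbitrary spectrum, and a lower bound showing that no learner improves on it for any class.

### 1.2 Paper outline

Section 2 fixes notation, and Section 3 explains the two main arguments. Section 4 states the theorem and derives it from five lemmas. Section 5 lists open questions. Appendix A proves the lemmas, and Appendix B contains the probabilistic tools.

## 2 Preliminaries

Logarithms are natural, $x_\pm=\max\{\pm x,0\}$, and $\log_+x=(\log x)_+$. The symbols $c$, $C$ and $\lesssim$ refer to universal constants. We make the usual measurability assumptions and fix an ERM rule that depends only on the multiset of its examples.

Write $\mathcal E(f)=\mathrm{er}(f)-\mathrm{er}(h)=\mathbb E[\mu\mathbb 1\{f\ne h\}]$. The gap between $\mathrm{er}(h)$ and the Bayes error is $A=\mathbb E\mu_-$.

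Since $\mathbb E[w\mathbb 1\{Y\ne h(X)\}]=(\mathbb Ew-\mathbb E[w\mu])/2$, every pair in $\mathcal P_{\mathcal H}(\ell)$ satisfies
$$\mathbb E[w\mu]\le2^{-k}\mathbb Ew\quad\Longrightarrow\quad\mathbb Ew\le4\ell_k\qquad(k\ge1).\tag{1}$$
Treating $k\ge K(v)$ and $k<K(v)$ separately in the definition of $\Psi$ gives
$$2^{K(v)-1}v\le\Psi(v)\le2^{K(v)+1}v.\tag{2}$$
The function $\Psi$ is nondecreasing, and $\Psi(av)\le a\Psi(v)$ for $a\ge1$. The quantity $n\mathfrak R_n$ is nondecreasing in $n$.

## 3 Technical Overview

### 3.1 Proof of concepts

Run ERM on a random half of the sample. For each example, compare how often the output disagrees with $h$ when that example is omitted and when it is retained. On any fixed set of examples, the total difference is bounded by a Rademacher average [MQZ26, HS26].

We split the examples into two groups. The first contains those with small or negative margin and those where disagreement is frequent. Here the ordinary VC bound applies. Its cost is recovered by slightly amplifying the vote, an idea taken from the truncation in [HS26]. In the second group, disagreement is rare and the margin is positive. The margin then supplies an offset, and the cost is $\mathfrak R_n$. As a result, misspecification contributes only to the term $\Psi$.

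### 3.2 Design of the hard distributions

Suppose that $\mathfrak R_n$ is large. The concept that best fits the random signs is then a natural random target. The difficulty is that labels at one noise level may reveal the target at all the others, so lower bounds for single levels cannot simply be added.

We therefore build the support of the distribution sequentially. A point where the target differs from $h$ is deliberately included only when an observer of the construction considers this very unlikely. Such points are hidden among many decoys. If we ran out of unpredictable points, the target would have a short approximate description. By chaining, it could then not have fitted the signs so well. Finally, a second-moment calculation shows that the labels of all levels together are within divergence $O(d)$ of noisy labels of $h$.

The chaining step uses mutual information, as in [AAV18]. The second-moment step is in the spirit of the planting proof of the spread lemma [MNSZ22].

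## 4 Optimal PAC Learner under an Arbitrary Noise Spectrum

For a sample $S$, let $\mathrm{vote}_S(x)$ be the probability that ERM, run on a uniformly random subset of $S$, predicts $1$ at $x$. Let $S_j$ denote the first $j$ examples.

> **Algorithm 1 (Binomial bagging with a learned threshold [HS26]).**
>
> 1. Set $m=\lfloor n/3\rfloor$ and $\overline{\mathrm{vote}}=\frac1m\sum_{j=m}^{2m-1}\mathrm{vote}_{S_j}$.
> 2. For $\tau\in[0,1]$, let $f_\tau=\mathbb 1\{\overline{\mathrm{vote}}\ge\tau\}$.
> 3. Return an $f_\tau$ with the fewest errors on examples $2m+1,\dots,3m$.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\mathcal H$ have VC dimension $d<\infty$ and at least three concepts, and let $\ell$ be any noise model.*

*(a) For all $n\ge3$, $\delta\in(0,1)$ and $(\mathcal D,h)\in\mathcal P_{\mathcal H}(\ell)$, with probability at least $1-\delta$ the output $\hat f$ of Algorithm 1 satisfies*
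$$\mathrm{er}(\hat f)-\mathrm{er}(h)\le C\big(\mathfrak R_n+\Psi(v)\big).$$

*(b) Let $\delta\le c$ and $v\le1$. For every learner, possibly randomized and improper, there is a well-specified pair in $\mathcal P_{\mathcal H}(\ell)$ on which its excess risk is at least $c(\mathfrak R_n+\Psi(v))$ with probability greater than $\delta$.*

Integrating (a) bounds the expected excess risk by $C(\mathfrak R_n+\Psi(d/n))$.

**Corollary 1.** *Each of the following bounds holds for Algorithm 1 with probability at least $1-\delta$.*

1. *For every $\mathcal D$ and $h\in\mathcal H$, with $\ell$ the spectrum of $(\mathcal D,h)$,*
$$\mathcal E(\hat f)\lesssim\Psi(v)+\frac dn\sum_{k\ge0}2^k\log_+\frac{n\ell_k}{4^kd}\lesssim\sqrt{\mathrm{er}(h)\,v}+v.$$
2. *Under the Tsybakov condition $\mathbb Ew\le a(\mathbb E[w|\mu|])^\alpha$ for all $w:\mathcal X\to[0,1]$, where $0<\alpha<1$,*
$$\mathcal E(\hat f)\lesssim\sqrt{aA^\alpha v}+\frac{(av)^{1/(2-\alpha)}}{1-\alpha}+v.$$
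3. *Under the Massart condition $|\mu|\ge\gamma$,*
$$\mathcal E(\hat f)\lesssim\sqrt{\frac{Av}{\gamma}}+\frac v\gamma+\frac d{n\gamma}\log_+\frac{n\gamma^2}d.$$

The function $|\mu|$ does not depend on $h$, so neither condition requires the Bayes classifier to be in $\mathcal H$. The condition in item 2 follows from the tail condition in [HWX26, Definition 1], with the same $(a,\alpha)$.

### 4.1 The upper bound

Fix a pair in $\mathcal P_{\mathcal H}(\ell)$. Put $K=K(v)$ and
$$t_*=2^{-K},\qquad p=4^Kv,\qquad\bar t=\max\Big\{t_*,\frac A{8p}\Big\},\qquad\theta=\frac{t_*}{4\bar t},\qquad\kappa=\frac{\theta\bar t}5=\frac{t_*}{20}.$$
These parameters appear only in the analysis. We have $\ell_K\le p$ and $\theta\le1/4$, and (2) gives $pt_*=v/t_*\le2\Psi(v)$.

**Lemma 1.** *We have $\bar t\le1/2$ and $\mathbb P(\mu\le\bar t)\le8p$. Every classifier $f$ satisfies $\mathbb P(f\ne h)\le4p+\mathcal E(f)_+/t_*$.*

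For the analysis, give each example a type.

- It is *hard* if $\mu(x)\le\bar t$.
- It has *level* $k\ge1$ if $\mu(x)>\bar t$ and $2^{-k-1}<\mu(x)\le2^{-k}$.
- If $\mu(x)>1/2$, put $\eta=(1-\mu(x))/2$. The example has *level* $0$ if $\xi=-1$, or if an independent coin of bias $3\eta/(1-\eta)$ lands heads. Otherwise it is *clean*.

In the last case, level $0$ has conditional probability $4\eta$, and $\xi$ has conditional mean $1/2$ on it. Only levels $k<K$ occur. Using (1) for $k\ge1$ and $L_0=\mathrm{er}(h)$ for $k=0$, we get
$$\mathbb P(\text{level }k)\le4\ell_k,\qquad\mathbb E[\xi\mid X,\text{ level }k]\ge2^{-k-1},\qquad2^{-k}\ge\bar t.\tag{3}$$

For a typed example $z$ and $q\in[0,1]$, define
$$G(z,q)=\begin{cases}\xi q-\kappa&\text{if $z$ is hard or }q\ge\theta,\\(\xi-2^{-k}/4)\,q&\text{if $z$ has level $k$ and }q<\theta,\\0&\text{if $z$ is clean and }q<\theta.\end{cases}$$
Let $q_S=|\mathrm{vote}_S-h|$ be the frequency with which ERM disagrees with $h$. Put $t_i=2^{-k}$ when example $i$ has level $k$, and let
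$$\mathrm{Off}(S)=\max_V\ \mathbb E\max_{g\in\mathcal H}\sum_{i\in V}\Big(\varepsilon_i-\frac{t_i}{16}\Big)\mathbb 1\{g(x_i)\ne h(x_i)\},$$
where $V$ ranges over sets of examples in $S$ that have a level.

**Lemma 2 (Leave-One-Out Inequality).** *For every typed sample $S$, with $S^{-i}$ denoting $S$ without example $i$,*
$$\sum_iG\big(z_i,q_{S^{-i}}(x_i)\big)\le Cd/\kappa+4\,\mathrm{Off}(S).$$

**Lemma 3 (Validation).** *Let $\mathcal F$ be either the thresholds of a fixed real function or a fixed pair of classifiers, and let $f_0\in\mathcal F$. If $\hat f$ is an ERM over $\mathcal F$ on at least $n/5$ fresh examples, then $\mathcal E(\hat f)\le3\mathcal E(f_0)_++C\Psi(v)$ with probability at least $1-\delta$.*

**Proof of Theorem 1(a).** Let $N_k$ count the level-$k$ examples in $S_{2m}$. By (3), $\mathbb Ee^{N_k}\le e^{8n\ell_k}$. So with probability at least $1-\delta$, we have $N_k\le8n\ell_k+\log(K/\delta)$ for all $k<K$.

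On this event, since $K\le K(d/n)$, every set $V$ splits into eight $n$-designs and at most $K(8+\log(K/\delta))$ further examples. Each further example contributes at most $1$. By (2),
$$\mathrm{Off}(S_j)\lesssim n\big(\mathfrak R_n+\Psi(v)\big)\qquad\text{for all }j\le2m.\tag{4}$$

Next define $\phi(x,q)=\mu_+(x)(q-\theta)_+-\mu_-(x)q$, which is convex in $q$. We claim that
$$\mathbb E\big[G(Z,q)-3\kappa G(Z,q)^2\mid X=x\big]\ge\phi(x,q)-\theta\bar t\,\mathbb 1\{\mu(x)\le\bar t\}.\tag{5}$$

Suppose first that $\mu(x)\le\bar t$ or $q\ge\theta$. The left side is then at least $\mu q-5\kappa=\mu q-\theta\bar t$. This suffices when $\mu\le\bar t$, because $\mu q\ge\phi$. When $\mu>\bar t$, it is at least $\mu(q-\theta)=\phi$.

In the remaining case the right side of (5) is zero, and clean examples contribute zero to the left. On level $k$, (3) shows that $G$ has mean at least $\bar tq/4$, while $3\kappa G^2\le6\kappa\theta q\le\bar tq/4$. This proves (5).

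Apply Lemma 7 of Appendix B, which converts leave-one-out sums into population averages. Bound its right side by Lemma 2 and (4), and its left side by (5) and convexity. With $\bar q=|\overline{\mathrm{vote}}-h|$ and $m\ge n/5$, we obtain with probability at least $1-3\delta$
$$\mathbb E_X\,\phi(X,\bar q(X))\le8p\theta\bar t+C\Big(\frac v\kappa+\mathfrak R_n+\Psi(v)\Big)\le C'\big(\mathfrak R_n+\Psi(v)\big)=:\rho.\tag{6}$$

Now draw $\tau$ uniformly from $[\theta,1-\theta]$, and let $\psi(x)=\mathbb P_\tau(f_\tau(x)\ne h(x))$. Then $\psi\le(\bar q-\theta)_+/(1-2\theta)$ and $1-\psi\le(1-\bar q)/(1-2\theta)$. Therefore
$$\mathbb E_\tau\mathcal E(f_\tau)+A=\mathbb E\big[\mu_+\psi+\mu_-(1-\psi)\big]\le\frac{\rho+A}{1-2\theta}.$$
Since $A\le8p\bar t$, some threshold has excess risk at most $2\rho+4\theta A\le2\rho+8pt_*$. Lemma 3 transfers this bound to the selected threshold. Replacing $\delta$ by $\delta/4$ changes $\Psi(v)$ by at most a constant factor. ∎

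**Remark 1.** Replace $\overline{\mathrm{vote}}$ by an average of $n^2$ ERMs, each run on an independent random subset of a random prefix. By the bounded differences inequality, this changes it in $L_1(\mathcal D_X)$ by at most $(1+\sqrt{\log(1/\delta)})/n$, with probability at least $1-\delta$. The function $\phi$ is $1$-Lipschitz in $q$, so (6) and Theorem 1(a) remain valid.

### 4.2 The lower bound

**Lemma 4.** *If $\delta\le1/24$ and $v\le1$, every learner has excess risk at least $c\Psi(v)$ with probability greater than $\delta$ on some well-specified pair in $\mathcal P_{\mathcal H}(\ell)$.*

**Lemma 5 (Offset Complexity Is a Lower Bound).** *There are universal constants $C_1,c_1>0$ such that the following holds. If $\mathfrak R_n\ge C_1\Psi(d/n)$, every learner using $n$ examples has expected excess risk at least $c_1\mathfrak R_n$ on some well-specified pair in $\mathcal P_{\mathcal H}(\ell)$.*

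**Proof of Theorem 1(b).** Suppose that a learner $\mathcal A$ has excess risk below $\epsilon$ with probability at least $1-\delta$ on every well-specified pair. We must show that $\epsilon\gtrsim\mathfrak R_n+\Psi(v)$. Lemma 4 gives $\epsilon\gtrsim\Psi(v)$. We may therefore assume that $\mathfrak R_n\ge C_2\Psi(d/n)$ for a large constant $C_2\ge3C_1$. Note that $n\ge3$ when $\delta\le e^{-2}$.

Build a learner for $3n$ examples. It runs $\mathcal A$ on the first third and Algorithm 1 on the second, and keeps whichever output does better on the last third. On well-specified pairs all excess risks are nonnegative, and the two runs are independent. The integrated forms of Lemma 3 and Theorem 1(a) therefore bound its expected excess risk by
$$3\epsilon+C\delta\,\mathfrak R_n+C\Psi(d/n).$$
On the other hand, $\mathfrak R_{3n}\ge\mathfrak R_n/3\ge C_1\Psi(d/(3n))$. By Lemma 5, the displayed quantity is at least $c_1\mathfrak R_n/3$. For small $\delta$ and large $C_2$, this forces $\epsilon\gtrsim\mathfrak R_n$. ∎

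**Remark 2.** Theorem 1 also holds for partial concept classes with $d\ge2$, such as large-margin halfspaces in a Hilbert space, when comparators are required to be defined almost everywhere. Three changes suffice.

- In Definition 2, use only concepts defined on the whole design.
- In $\mathrm{vote}_S(x)$, run ERM over the concepts defined at $x$ and at all points of $S$. In Lemma 2 this subclass is the same for every $i$, and it contains $h$.
- In the proof of Lemma 5, take $x_0$ to be a design point.

## 5 Conclusion and Future Works

For each concept class and each bound on the noise spectrum, the minimax excess risk is $\mathfrak R_n+\Psi(v)$ up to universal constants, and one reduction to ERM attains it.

Two kinds of assumption lie outside this description. The spectrum records flip rates below $1/4$ essentially through their total error, so it does not capture a further logarithmic gain when the flip rate tends uniformly to zero. It also does not express conditions that couple the noise to the class, such as the Bernstein class condition. It would be interesting to treat these, and to find a multiclass analogue of Theorem 1.

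## A Omitted proofs in Section 4

### Proof of Lemma 1

Apply (1) with $k=K$. The choice $w=\mathbb 1\{f\ne h\}$ shows that either $\mathbb P(f\ne h)\le4p$ or $\mathcal E(f)>t_*\mathbb P(f\ne h)$. This is the last claim.

The choice $w=\mathbb 1\{\mu\le t_*\}$ gives $A\le\mathbb P(\mu\le t_*)\le4p$. Hence $\bar t\le1/2$, and we are done if $\bar t=t_*$.

Otherwise suppose that $\mathbb P(\mu\le\bar t)>8p$. Choose $w$ between $\mathbb 1\{\mu<0\}$ and $\mathbb 1\{\mu\le\bar t\}$ with $\mathbb Ew=8p$. Then $\mathbb E[w\mu]\le-A+8p\bar t=0$, contradicting (1). ∎

### Proof of Lemma 2

Fix $S$. Let $\hat g$ be the ERM on the examples with $\varepsilon_i=1$, and put $e_i=\mathbb 1\{\hat g(x_i)\ne h(x_i)\}$. Define
$$q_i=\mathbb E[e_i\mid\varepsilon_i=-1]=q_{S^{-i}}(x_i),\qquad q_i^+=\mathbb E[e_i\mid\varepsilon_i=1],\qquad u_i=|q_i^+-q_i|.$$
On its own subset, $\hat g$ makes no more errors than $h$. Taking expectations gives $\sum_i\xi_iq_i^+\le0$.

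For suitable fixed signs $\sigma_i$ we have $u_i=2\mathbb E[\sigma_i\varepsilon_ie_i]$, and the $\sigma_i\varepsilon_i$ are again independent uniform signs. Also, $2\mathbb Ee_i=q_i+q_i^+\le2q_i+u_i$.

Let $W$ contain the indices that are hard or have $q_i\ge\theta$. Let $V$ contain the other indices that have a level. Neither set depends on $\varepsilon$. By (F1),
$$\sum_{i\in W}(u_i-\kappa)\le C\sqrt{d|W|}-\kappa|W|\le C'd/\kappa.$$
By the definition of $\mathrm{Off}$,
$$\frac12\sum_{i\in V}\Big(u_i-\frac{t_iq_i}4\Big)\le\sum_{i\in V}\Big(u_i-\frac{t_i}{16}\cdot2\mathbb Ee_i\Big)\le2\,\mathrm{Off}(S).$$
Finally, $G(z_i,q_i)-\xi_iq_i^+$ is at most $u_i-\kappa$ on $W$ and at most $u_i-t_iq_i/4$ on $V$. The remaining examples are clean and have $\xi_i=1$, so it is at most $0$ there. Summing over $i$ proves the lemma. ∎

### Proof of Lemma 3

The sets $\{f\ne f_0\}$, $f\in\mathcal F$, form at most two nested families. Apply Lemma 8 to each with $\lambda=t_*/2$, and with $\zeta=1$ if $f_0(X)=Y$ and $\zeta=-1$ otherwise. Since $\hat f$ is an ERM, Lemma 1 gives
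$$\mathcal E(\hat f)-\mathcal E(f_0)\le\frac{t_*}2\mathbb P(\hat f\ne f_0)+\frac{Cv}{t_*}\le4pt_*+\frac{\mathcal E(\hat f)_++\mathcal E(f_0)_+}2+\frac{Cv}{t_*}.$$
Rearranging proves the claim. ∎

### A family of admissible distributions

Put $\gamma_k=\frac34\,2^{-k}$.

**Lemma 6.** *Let $g\in\mathcal H$. Suppose that $\mathcal D$ is a mixture of a component labeled exactly by $g$ and components of mass $p_k$ in which $Y=g(X)$ with probability $(1+\gamma_k)/2$. The supports may overlap. If $\sum_{k\ge j}p_k\le\ell_j/2$ for all $j$, then $(\mathcal D,g)$ is a well-specified pair in $\mathcal P_{\mathcal H}(\ell)$.*

*Proof.* All margins are positive, and $L_0\le\sum_kp_k\le\ell_0$. Let $j\ge1$, and let $w$ be feasible in the definition of $L_j$. Write $\mathbb Ew=w_1+w_2$, where $w_1\le\ell_j/2$ comes from the components with $k\ge j$. All other components have margin at least $\frac32\,2^{-j}$. Hence $\frac32w_2\le w_1+w_2$, and so $\mathbb Ew\le3w_1$. The error of $g$ weighted by $w$ is at most $\mathbb Ew/2\le\ell_j$. ∎

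### Proof of Lemma 4

This is the standard argument of Le Cam and Assouad. There are $d'=\max\{1,d-1\}$ points shattered by concepts that all agree at a further point $x_0$. For $d=1$, this holds because three distinct concepts cannot be pairwise complementary.

Let $k=K(v)-1$ and $p'=4^kv/16$. Put $\gamma=\gamma_k$ if $k\ge1$, and $\gamma=1$ if $k=0$. Spread mass $p'$ evenly over the $d'$ points, with margin $\gamma$, and put the rest on $x_0$ without noise. If $k\ge1$, then $p'\le\ell_k/16$, and if $k=0$ there is no noise. By Lemma 6, every labeling gives an admissible pair. Also $p'\gamma\gtrsim\Psi(v)$ and $p'\gamma^2\le v/16$.

If two labelings differ on mass $u$, their samples have Hellinger affinity at least $(1-u\gamma^2)^n$. The two error probabilities of any test between them therefore sum to at least $\frac12e^{-4nu\gamma^2}$.

If $\log(1/\delta)\ge d$, take two complementary labelings. Under one of them, the excess risk is at least $p'\gamma/2$ with probability at least $\sqrt\delta/4>\delta$.

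Otherwise $np'\gamma^2/d'\le1/4$. Under a uniformly random labeling, each point is misclassified with probability at least $1/(4e)>1/12$. So at least a $1/24$ fraction of the points is misclassified with probability greater than $1/24$. ∎

### Proof of Lemma 5

In this proof $K=K(d/n)$, and $C_1$ is as large as needed. By (2), $n\mathfrak R_n\ge C_12^{K-1}d$.

**Step 1: a random target.** Fix $h$ and a design for which the expectation in Definition 2 has a value $R\ge n\mathfrak R_n/2$. Let $\mathcal S$ be the family of sets $\{i:g(x_i)\ne h(x_i)\}$, $g\in\mathcal H$. It has VC dimension at most $d$. Write
$$\varepsilon(\Delta)=\sum_{i\in\Delta}\varepsilon_i,\qquad t(\Delta)=\sum_{i\in\Delta}t_i,\qquad Z(r)=\max\{\varepsilon(\Delta):\Delta\in\mathcal S,\ t(\Delta)\le r\}.$$

We claim that $\mathbb EZ(r)\ge r/64$ for some $r\ge R/4$. Suppose not, and let $\varrho_j=2^jR/4$. A set with $t(\Delta)\le\varrho_j$ has at most $2^K\varrho_j$ elements. Splitting by the value of $t(\Delta)$ and using (F2),
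$$R\le\mathbb EZ(\varrho_0)+\sum_{j\ge1}\mathbb E\Big(Z(\varrho_j)-\frac{\varrho_j}{32}\Big)_+\le\frac R{256}+C2^K\sum_{j\ge1}e^{-c\varrho_j/2^K}<R,$$
which is a contradiction.

Fix such an $r$. Then $r\ge n\mathfrak R_n/8\ge C_12^Kd/16$. Let $\Delta=\Delta(\varepsilon)$ attain $Z(r)$, and let $g$ be a concept realizing $\Delta$, chosen as a function of $\Delta$. Put $\Delta_k=\Delta\cap I_k$ and $r_k=2^kr$. Then
$$|\Delta_k|\le r_k,\qquad r_k\ge4^kd.\tag{7}$$

**Step 2: the target cannot be compressed.** For an integer $b\ge1$, call level $k$ *$b$-compressible* if some random set $\tilde\Delta\subseteq I_k$, jointly distributed with $\Delta$, satisfies
$$\mathbb E|\Delta_k\triangle\tilde\Delta|\le2r_ke^{-b},\qquad\mathrm{MI}(\Delta;\tilde\Delta)\le103\,db.$$
Here MI is mutual information. This holds for all large $b$, with $\tilde\Delta=\Delta_k$.

Let $\beta_k=6+K-k$. Let $b_k$ be the least integer $b_k\ge\beta_k$ such that level $k$ is $b$-compressible for all $b>b_k$. If $b_k>\beta_k$, then level $k$ is not $b_k$-compressible. Note that $b_k\ge7$ and $\sum_ke^{-b_k}\le1/100$.

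*List criterion.* Level $k$ is $b$-compressible if some random list $\Lambda\subseteq I_k$ satisfies
$$|\Lambda|\le r_ke^{8b},\qquad\mathbb E|\Delta_k\setminus\Lambda|\le r_ke^{-b},\qquad\mathrm{MI}(\Delta;\Lambda)\le90\,db.$$
Indeed, by (F1) the traces of $\mathcal S$ on $\Lambda$ have a cover of Hamming radius $r_ke^{-b}$ and size at most $e^{13db}$. Let $\tilde\Delta$ be the element of this cover nearest to $\Delta\cap\Lambda$. Given $\Lambda$, it has entropy at most $13db$, as required.

Taking $\Lambda=I_k$ in the criterion shows that
$$b_k>\beta_k\quad\Longrightarrow\quad|I_k|>r_ke^{8b_k}.\tag{8}$$

Fix $k$. Take approximations $\tilde\Delta^b$ for $b>b_k$, conditionally independent of one another and of $\varepsilon$ given $\Delta$. Then
$$\mathrm{MI}(\varepsilon;\tilde\Delta^b,\tilde\Delta^{b+1})\le103d(2b+1),\qquad\mathbb E|\tilde\Delta^b\triangle\tilde\Delta^{b+1}|\le4r_ke^{-b}.$$
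The approximations converge to $\Delta_k$ in mean. Applying (F4) to the first approximation and to each successive difference gives
$$\mathbb E\,\varepsilon(\Delta_k)\lesssim\sqrt{db_k\big(\mathbb E|\Delta_k|+r_ke^{-b_k}\big)}.$$
Moreover, $\sum_k2^{-k}(\mathbb E|\Delta_k|+r_ke^{-b_k})\le2r$. Summing over $k$, Cauchy–Schwarz and $\mathbb E\varepsilon(\Delta)\ge r/64$ yield
$$r\lesssim d\sum_k2^kb_k.\tag{9}$$

Scan the levels in the order $K-1,\dots,0$. Call $k$ *active* if $b_k>\beta_k$ and $b_k\ge2b_{k'}$ for the most recent active level $k'$, if there is one.

An inactive level has either $b_k=\beta_k$, or $b_k<2b_{k'}$ for an active $k'>k$. Since $\sum_k2^k\beta_k\le8\cdot2^K$, it follows that
$$\sum_k2^kb_k\le8\cdot2^K+3\sum_{k\text{ active}}2^kb_k.$$
For large $C_1$, (9) and the doubling rule give
$$d\sum_{k\text{ active}}2^kb_k\gtrsim r,\qquad\sum_{k'\ge k,\ k'\text{ active}}b_{k'}\le2b_k\quad\text{for active }k.\tag{10}$$

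**Step 3: planting.** Process the active levels in decreasing order. At level $k$, write $b=b_k$ and $\omega=e^{-4b}$. Each step $s$ proceeds as follows.

1. Draw a fresh uniform index $i_s\in I_k$. Let $\pi$ be the conditional probability that $i_s\in\Delta$, given $i_s$ and the history.
2. Call the step *positive* if $i_s\in\Delta$. Call it *planted* if it is positive and $\pi\le\omega^2$.
3. If the step is planted, set its *mark* $J_s$ to $1$. Otherwise set $J_s=1$ with probability $(\omega^2-\pi)/(1-\pi)$ when $\pi\le\omega^2$, and with probability $\omega^2$ when $\pi>\omega^2$.

The *history* consists of the earlier pairs $(i_s,J_s)$ from all levels. Given the history and $i_s$, the mark has probability exactly $\omega^2$. Hence all indices and marks are mutually independent, although the marks are correlated with $\Delta$.

Given the history and $i_s$, the mark carries no information about $\Delta$ if $\pi>\omega^2$. If $\pi\le\omega^2$, it carries at most
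$$\pi\log\frac1{\omega^2}+(1-\pi)\log\frac1{1-\pi}\le9b\pi.$$
So each level adds to $\mathrm{MI}(\Delta;\text{history})$ at most $9b$ times its expected number of planted steps.

Run level $k$ for $M_k$ steps, where the deterministic number $M_k$ is the first at which the expected number of planted steps reaches $4d$. That expectation is then at most $5d$.

We check that $M_k$ exists. Before it is reached, (10) gives $\mathrm{MI}(\Delta;\text{history})\le90db$. By (7), the list
$$\Lambda=\{i\in I_k:\mathbb P(i\in\Delta\mid\text{history})>\omega^2\}$$
has size at most $r_ke^{8b}$. Level $k$ is not $b$-compressible, so the list criterion forces $\mathbb E|\Delta_k\setminus\Lambda|>r_ke^{-b}$. The next step is therefore planted with probability greater than $r_ke^{-b}/|I_k|$. Using (8) to absorb rounding,
$$M_k\,\frac{r_k}{|I_k|}\le5de^b.\tag{11}$$
In particular, the expected number of positive steps at level $k$ is at most $5de^b$.

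**Step 4: the distribution.** Declare each step a *decoy* with probability $\omega$, independently of everything else. *Keep* a step if it is marked or is a decoy. Let $\Sigma$ record all the indices $i_s$ and which steps are kept. Given $\Sigma$, the marks are independent, and each equals $1$ with probability at most $\omega$.

Put $\nu_k=4^kb/8$. The first $\lceil e^{-b}|I_k|/\nu_k\rceil$ kept steps of level $k$, or all of them if there are fewer, are called *atoms*. Define $\mathcal D$ as follows. Each atom $s$ places mass $\nu_k/(2n)$ at $x_{i_s}$, labeled by $g$ with margin $\gamma_k$. The remaining mass sits at a fixed point $x_0$ and is labeled exactly by $g$.

By (7) and (8), $\nu_k\le e^{-b}|I_k|$. So level $k$ has mass at most $e^{-b_k}\ell_k$. By Lemma 6, $(\mathcal D,g)$ is always a well-specified pair in $\mathcal P_{\mathcal H}(\ell)$.

The expected number of kept steps at level $k$ is at most $2\omega M_k$. By Markov's inequality, (7) and (11), the cap on atoms is reached with probability at most
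$$\frac{2\omega M_k\nu_k}{e^{-b}|I_k|}\le\frac{10de^{-2b}\nu_k}{r_k}\le2be^{-2b}.$$
Given $\Delta$ and all earlier steps, a step is positive with probability at most $r_k/|I_k|$. Thus, in expectation, at most $5de^b\cdot2be^{-2b}\le d$ planted steps fall after the cap. The set $F_k$ of positive atoms of level $k$ therefore satisfies
$$\mathbb E|F_k|\ge3d.\tag{12}$$
Let $F=\bigcup_kF_k$.

**Step 5: the labels are close to noisy labels of $h$.** Using fresh randomness, give each atom $s$ of level $k$ an observation $O_s$ with two parts:

- a $\mathrm{Poisson}(\nu_k)$ number of labels, each equal to $g(x_{i_s})$ with probability $(1+\gamma_k)/2$;
- an auxiliary bit $B_s$, equal to $1$ if $s$ is positive and distributed as $\mathrm{Bernoulli}(e^{-2})$ otherwise.

The likelihood ratio of a positive against a non-positive atom has second moment, under the latter,
$$\exp\Big(\frac{4\nu_k\gamma_k^2}{1-\gamma_k^2}+2\Big)\le e^{9b_k/14+2}\le e^{b_k}=:\chi_s.$$

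Let $P$ be the law of $(\Sigma,O,g(x_0))$. Let $Q$ be the law in which $\Sigma$ is unchanged, every $O_s$ is drawn as for a non-positive atom, and the last bit is an independent fair coin.

Use primes for a second copy of the construction, conditionally independent given $\Sigma$, and let $\mathbb E'$ average over that copy. Given $\Sigma$, the likelihood ratio of $O$ is a mixture over $F'$ of products of single-atom ratios. Jensen's inequality over $O$ gives
$$\mathrm{KL}(P\|Q)\le\log2+\mathbb E\log\mathbb E'\prod_{s\in F\cap F'}\chi_s.$$

Let $J$ be the set of marked steps and $U$ the set of positive decoys. Then $F\cap F'\subseteq(F\cap J')\cup U'$. By Cauchy–Schwarz and Jensen's inequality, the last term is at most
$$\frac12\,\mathbb E\log\mathbb E'\prod_{s\in F\cap J'}\chi_s^2+\frac12\log\mathbb E\prod_{s\in U}\chi_s^2.$$

For the first product, the marks $J'$ are independent given $\Sigma$, each with probability at most $\omega$. For the second, the events $s\in U$ are independent given $\Delta$, each with probability at most $\omega r_k/|I_k|$. By (11) and $\log(1+x)\le x$, each of the two terms is at most
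$$\frac12\sum_k5de^{b_k}\cdot e^{-4b_k}\cdot e^{2b_k}.$$
Consequently,
$$\mathrm{KL}(P\|Q)\le\log2+5d\sum_ke^{-b_k}\le2d.\tag{13}$$

**Step 6: every learner fails.** From $\Sigma$, the labels and $g(x_0)$, one can simulate an i.i.d. sample from $\mathcal D$ of size $\mathrm{Poisson}(2n)$. Run the learner on its first $n$ examples. If there are fewer, which has probability at most $2/n$, output $h$.

Let $\hat F_k$ be the set of level-$k$ atoms at which the output differs from $h$. It is computed without the bits $B_s$. Under $Q$, these bits are independent of everything else and satisfy $\mathbb E_Qe^{2B_s-1}\le2/e<1$. Therefore
$$\mathbb E_Q\exp\sum_{s\in\hat F_k}(2B_s-1)\le1.$$
Under $P$, we have $B_s=1$ on $F_k$. So (F4) and (13) give $\mathbb E[2|\hat F_k\cap F_k|-|\hat F_k|]\le2d$. With (12), for every active $k$,
$$\mathbb E|\hat F_k\triangle F_k|=\mathbb E|F_k|-\mathbb E\big[2|\hat F_k\cap F_k|-|\hat F_k|\big]\ge d.$$

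Each atom in $\hat F_k\triangle F_k$ adds $\nu_k\gamma_k/(2n)$ to the excess risk over $g$. Averaged over the construction, the learner's expected excess risk is thus at least
$$\frac{3d}{64n}\sum_{k\text{ active}}2^kb_k-\frac2n\gtrsim\frac rn\gtrsim\mathfrak R_n,$$
by (10). Some realization of $(\mathcal D,g)$ attains this bound. ∎

### Proof of Corollary 1

We first show that, for every noise model,
$$\mathfrak R_n\lesssim\Psi(d/n)+\frac dn\sum_k2^k\log_+\frac{n\ell_k}{4^kd}.\tag{14}$$
This is trivial if $\mathfrak R_n<C_1\Psi(d/n)$. Otherwise, (7) and (8) give $b_k\le\beta_k+\log_+(n\ell_k/(4^kd))$, and (14) follows from (9).

If $\ell_k\le c_02^{-k\beta}$ with $\beta\ge0$, then (2) and a geometric sum give
$$\Psi(v)+\frac dn\sum_k2^k\log_+\frac{n\ell_k}{4^kd}\lesssim v+(2+\beta)\,c_0^{1/(2+\beta)}v^{(1+\beta)/(2+\beta)}.\tag{15}$$
For the maximum of two noise models, the left side is at most a constant times the sum of its two values. Taking $\beta=0$ and $c_0=\mathrm{er}(h)$ proves item 1.

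Now let $w$ be feasible for $L_k$. Then $\mathbb E[w|\mu|]\le2^{-k}\mathbb Ew+2A$. Under the Tsybakov condition this implies
$$L_k\le\max\big\{a(4A)^\alpha,\ (2^\alpha a)^{1/(1-\alpha)}2^{-k\alpha/(1-\alpha)}\big\},$$
and (15) proves item 2.

Under the Massart condition it implies $L_k\le\max\{4A/\gamma,\ \mathbb 1\{2^k<2/\gamma\}\}$. The first sequence is covered by (15). For the second, $\Psi(v)\lesssim v/\gamma$, and the last term of (14) is $\lesssim\frac d{n\gamma}\big(1+\log_+\frac{n\gamma^2}d\big)$. This proves item 3. ∎

## B Concentration Inequalities

We use four standard facts.

**(F1)** [Hau95; BLM13, Chapter 13] A family of subsets of an $N$-element set with VC dimension at most $d$ has, for $0<\epsilon\le1$, a cover of Hamming radius $\epsilon N$ and size at most $e(d+1)(2e/\epsilon)^d$. It also satisfies $\mathbb E\max_\Delta\varepsilon(\Delta)\le C\sqrt{dN}$.

**(F2)** [BLM13, Theorem 6.10] If $Z=\max_\Delta\varepsilon(\Delta)$ over a family of sets of size at most $N$, then $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(8N)}$ for $x>0$.

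**(F3)** [Bou02] Let $Z=\sup_f(P-P_m)f$ over a class of $[-1,1]$-valued functions with variances at most $\sigma^2$, where $P_m$ is the empirical measure of $m$ i.i.d. draws from $P$. With probability at least $1-e^{-x}$, $Z\le2\mathbb EZ+\sigma\sqrt{2x/m}+Cx/m$.

**(F4)** (Donsker–Varadhan; [BLM13, Chapter 4]) $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. In particular, every bounded random vector $T$ satisfies
$$\mathbb E\langle\varepsilon,T\rangle\le\sqrt{2\,\mathrm{MI}(\varepsilon;T)\,\mathbb E\|T\|^2}.$$
For this, take $f=\lambda\langle\varepsilon,T\rangle-\lambda^2\|T\|^2/2$, let $Q$ be the product of the marginals, and optimize $\lambda$.

The next lemma is a form of the forward and backward martingale argument of [ACSZ23], also used in [MQZ26, HS26].

**Lemma 7.** *Let $Z_1,\dots,Z_{2m}$ be i.i.d., let $|G|\le2$, and let $q_S$ be symmetric in $S$. Put*
$$G_j=G\big(Z_j,q_{S_{j-1}}(X_j)\big),\qquad\bar G_j=\frac1j\sum_{i\le j}G\big(Z_i,q_{S_j^{-i}}(X_i)\big).$$
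*For $0<\kappa\le1/8$, with probability at least $1-2\delta$,*
$$\sum_{j=m+1}^{2m}\mathbb E\big[G_j-3\kappa G_j^2\mid S_{j-1}\big]\le\sum_{j=m+1}^{2m}\bar G_j+\frac{2\log(1/\delta)}\kappa.$$

*Proof.* Let $G_j'=G_j-\kappa G_j^2$. Given the multiset $S_j$ and $Z_{j+1},\dots,Z_{2m}$, the example $Z_j$ is uniform in $S_j$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the variable $\exp(\kappa G_j'-\kappa\bar G_j)$ has conditional mean at most $1$. Multiplying in decreasing order of $j$ and applying Markov's inequality, with probability at least $1-\delta$,
$$\sum_jG_j'\le\sum_j\bar G_j+\frac{\log(1/\delta)}\kappa.$$
Next, $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $G_j'^2\le2G_j^2$. Hence
$$\mathbb E[e^{-\kappa G_j'}\mid S_{j-1}]\le\exp\big(-\kappa\,\mathbb E[G_j-3\kappa G_j^2\mid S_{j-1}]\big).$$
Multiplying in increasing order of $j$ bounds the left side of the lemma by $\sum_jG_j'+\log(1/\delta)/\kappa$, with probability at least $1-\delta$. ∎

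**Lemma 8.** *Let $\mathcal C$ be the preimages of a nested family of intervals under a real function on $\mathcal X$. Let $\zeta(X,Y)\in[-1,1]$ and $0<\lambda\le1$. With probability at least $1-\delta$, every $E\in\mathcal C$ satisfies*
$$(P-P_m)(\zeta\mathbb 1_E)\le\lambda P(E)+\frac{C\log(e/\delta)}{\lambda m}.$$

*Proof.* Let $u=\log(e/\delta)/m$ and $\varrho_j=2^ju/\lambda^2$ for $j\ge0$. The sets of mass at most $\varrho_j$ have VC dimension at most $1$, and their union has mass at most $\varrho_j$. By symmetrization and (F1), the expected supremum over them is at most $C\sqrt{\varrho_j/m}$. By (F3), with probability at least $1-\delta2^{-j-1}$, the supremum is at most
$$C\Big(\sqrt{\varrho_j(j+1)u}+(j+1)u\Big)\le\frac{\lambda\varrho_j}2+\frac{C'u}\lambda.$$
Take a union bound over $j$, and use for each $E$ the least $j$ with $P(E)\le\varrho_j$. ∎
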